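# The Best Projection of a Quantum Kernel: Partial Traces Are Optimal up to a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear projected quantum kernels replace an $n$-qubit state by its $b$-qubit marginals. We ask whether another quantum channel to $b$ qubits would give a better surrogate, and answer the question for rotation encodings.

Marginals approximate the whole unit ball of the fidelity kernel with uniform error $e^{-\Theta(b^2/n)}$. If the surrogate must have norm at most $W$, the best error over all channels is $e^{-\Theta(L(b+L)/n)}$, where $L=\ln(eW)$.

For fidelity rewards and $b=\beta n$, we find the exact exponent. Accuracy $\varepsilon$ requires observables of norm $\varepsilon^{-(1/\beta-2)_++o(1)}$ after a partial trace, and $\varepsilon^{-(1/(2\beta)-2)_++o(1)}$ after the best channel. Arbitrary quantum preprocessing is therefore worth exactly a doubling of the retained qubits. The lower bounds rest on a Schatten-norm inequality for bit flips with a complex flip probability.

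## 1 Introduction

In a quantum kernel bandit, the mean reward is $f^*(x)=\mathrm{Tr}[H\rho(x)]$, where $\rho$ is a known $n$-qubit encoding and $H$ is unknown. Huang, Tan and Jose (2026) reduce the dimension of this model with linear projected quantum kernels (LPQKs), which see only marginals on at most $b$ qubits. The resulting regret bound depends on the uniform misspecification error and on the norm of the surrogate. Their error bound for a random $H$ holds for every encoding, but becomes small only when $b$ exceeds about $3n/4$.

The partial trace is only one way to reduce $n$ qubits to $b$. One could first apply an entangling circuit, add ancillas, or measure. For classical data such preprocessing helps enormously, since a short hash tests equality of arbitrarily long strings. This suggests the question we study: *among all channels to $b$ qubits, how good is the partial trace?*

We consider rotation encodings, the example that Huang, Tan and Jose use to exhibit exponential information gain. Our contributions are:

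- **The error of LPQKs.** The worst-case error over all observables of unit Hilbert–Schmidt norm is $e^{-\Theta(b^2/n)}$. The threshold is thus $b\asymp\sqrt n$, with no assumption on Pauli tails (Theorem 1(i)).
- **A trade-off for all channels.** We determine the best error for a given output size and surrogate norm, up to constants in the exponent. Polynomial norm and small constant error require $b=\Theta(n/\log n)$ (Theorem 1(ii)).
- **The exact value of preprocessing.** For fidelity rewards, the best channel to $\beta n$ qubits has the same exponent as a partial trace that keeps $2\beta n$ qubits (Theorem 2).
- **A contraction inequality.** The lower bounds for general channels follow from one analytic estimate, whose constant is sharp (Theorem 3).

**Related Works:** Projected kernels were introduced by Huang et al. (2021) and studied by Kübler et al. (2021). Gan et al. (2023) order their function spaces by inclusion.

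For computational-basis inputs and partial traces, our questions have classical counterparts. These are the approximate degree of AND (Buhrman et al., 1999), its degree–weight trade-off (Bogdanov and Williamson, 2017; Huang and Viola, 2022), and lossy population recovery (Moitra and Saks, 2013). Our upper bounds use these polynomial constructions. Related ones approximate quantum states by local operators (Anshu and Metger, 2023).

The partial-trace exponent in Theorem 2 is the population recovery exponent of Polyanskiy et al. (2017); see also De et al. (2020). We borrow their three-lines argument.

Winter (2004) showed that half of the qubits suffice to identify a pure state. Harrow et al. (2010) extended this to low rank, and we use their construction to gain the factor of two. Their lower bounds assume a unitarily invariant family of states, so they do not apply to product states.

The main new step here is the converse for arbitrary channels on product inputs, with its exact constant. Its proof is in the spirit of complex hypercontractivity (Weissler, 1979) and of matrix-valued hypercontractivity (Ben-Aroya et al., 2008).

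## 2 Problem Setting

### 2.1 Rotation Encodings

Let $\mathcal X$ be a finite action set, and let $\rho(x)=\bigotimes_{i=1}^n\rho_i(x)$ be a pure product state. We call $\rho$ a *rotation encoding* if a subset $\mathcal X_0\subseteq\mathcal X$ of size $4^n$ encodes all products of $|0\rangle,|1\rangle,|+\rangle,|-\rangle$. The standard example is
$$\rho_i(x)=\tfrac12(I+\cos x_i\,Z+\sin x_i\,X)$$
on a grid containing the multiples of $\pi/2$.

The fidelity kernel is $\kappa_Q(x,x')=\mathrm{Tr}[\rho(x)\rho(x')]$. The unit ball $\mathcal B$ of its reproducing kernel Hilbert space (RKHS) consists of the functions $\mathrm{Tr}[H\rho(\cdot)]$ with $H$ Hermitian and $\|H\|_2\le1$. For matrices, $\|\cdot\|_p$ denotes the Schatten norm. The ball contains the *fidelity rewards* $\kappa_Q(\cdot,z)$, which are the objectives of state preparation.

The RKHS of the summed LPQK is the space $\mathcal H_b$ spanned by the expectations of observables on at most $b$ qubits. Its worst-case misspecification error is
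$$\varepsilon_b=\sup_{f\in\mathcal B}\ \inf_{g\in\mathcal H_b}\|f-g\|_\infty .$$

### 2.2 Projections and Their Surrogates

A *$b$-qubit projection* is a random channel $\Lambda_r$ from $n$ qubits to at most $b$ qubits. The label $r$ is known to the learner and is independent of the action and the reward. The associated kernel is
$$\kappa_\Lambda(x,x')=\mathbb E_r\,\mathrm{Tr}\big[\Lambda_r(\rho(x))\,\Lambda_r(\rho(x'))\big].$$
Weighted sums of LPQKs are the case in which every $\Lambda_r$ is a partial trace.

A *surrogate* is a function
$$g(x)=\mathbb E_r\,\mathrm{Tr}\big[G_r\Lambda_r(\rho(x))\big]$$
with $G_r$ Hermitian. There are three natural measures of its cost:

1. the *range* $\sup_r\|G_r\|_{\rm op}$;
2. the quantity $(\mathbb E_r\|G_r\|_2^2)^{1/2}$, whose minimum over representations of $g$ is its RKHS norm for $\kappa_\Lambda$;
3. the root mean square of one measurement, $\max_x\big(\mathbb E_r\mathrm{Tr}[G_r^2\Lambda_r(\rho(x))]\big)^{1/2}$.

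The third is at most each of the other two. For any one of these measures, define
$$\varepsilon(b,W)=\inf_\Lambda\ \sup_{f\in\mathcal B}\ \inf_{g\text{ of cost}\le W}\|f-g\|_\infty .$$

## 3 Balancing Output Size, Cost and Misspecification

### 3.1 The Trade-off for the Whole RKHS Ball

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for every rotation encoding and every integer $1\le b\le cn$.*

*(i) The summed LPQK satisfies*
$$c\,e^{-Cb^2/n}\le\varepsilon_b\le C\,e^{-cb^2/n}.$$

*(ii) Let $W\ge1$ and $L=\ln(eW)\le cn$. For each of the three costs,*
$$c\,e^{-CL(b+L)/n}\le\varepsilon(b,W)\le C\,e^{-cL(b+L)/n}.$$
*If $L\le b$, partial traces attain the upper bound. If $L>b$, measuring one random Pauli string attains it.*

The proof is in Appendix B.

For small constant error, the theorem gives three regimes. Marginals of size $\Theta(\sqrt n)$ are necessary and sufficient when cost is ignored. At cost $n^{\Theta(1)}$, the best projection needs $\Theta(n/\log n)$ qubits. With $O(\log n)$ qubits, it needs cost $e^{\Theta(\sqrt n)}$.

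Both features of a rotation encoding matter:

- If an encoding contains the two GHZ states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$, then $\varepsilon_b\ge1/\sqrt2$ for every $b<n$, because their proper marginals agree.
- If it contains only computational-basis states, a random $b$-bit hash approximates every fidelity reward with range $1$ and error $2^{-b}$.

### 3.2 The Exact Gain from Preprocessing

Fix $\beta\in(0,1)$ and a rotation encoding for each $n$. Let $W_n(\varepsilon)$ be the infimum of the ranges with which a single $\lfloor\beta n\rfloor$-qubit projection can approximate every fidelity reward to uniform error $\varepsilon$. Define $W_n^{\rm tr}(\varepsilon)$ in the same way, allowing only random partial traces.

**Theorem 2.** *With the inner limits read as either $\liminf$ or $\limsup$,*
$$\lim_{\varepsilon\to0}\lim_{n\to\infty}\frac{\ln W_n^{\rm tr}(\varepsilon)}{\ln(1/\varepsilon)}=\Big(\frac1\beta-2\Big)_+,\qquad
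\lim_{\varepsilon\to0}\lim_{n\to\infty}\frac{\ln W_n(\varepsilon)}{\ln(1/\varepsilon)}=\Big(\frac1{2\beta}-2\Big)_+ .$$

The proof is in Appendix C.

The exponent vanishes at $b=n/2$ for partial traces and at $b=n/4$ for general channels. At $b=n/8$, the two ranges are $\varepsilon^{-6+o(1)}$ and $\varepsilon^{-2+o(1)}$. For $\beta\le1/4$, an asymptotically optimal projection keeps a random set of slightly fewer than $2b$ qubits, applies a Haar-random unitary to them, and discards all but $b$.

### 3.3 A Growth Bound for Arbitrary Channels

For $z\in\mathcal X_0$ and $s\subseteq[n]$, let $z\oplus s\in\mathcal X_0$ be obtained by replacing each qubit in $s$ with its orthogonal state. For $\xi\in\mathbb C$, put
$$\rho_\xi(z)=\sum_s\xi^{|s|}(1-\xi)^{n-|s|}\rho(z\oplus s)=\bigotimes_i\big[(1-\xi)\rho_i(z)+\xi(I-\rho_i(z))\big].$$
This is a state when $\xi\in[0,1]$. In general, its marginal on $b$ qubits has trace norm $(|1-\xi|+|\xi|)^b$. For $b=\lfloor\beta n\rfloor$ and $\xi=\zeta/n$, this norm tends to $e^{\beta(|\zeta|-\mathrm{Re}\,\zeta)}$. The next theorem shows that no channel can more than double that exponent.

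**Theorem 3.** *Let $\Lambda$ be a channel from $n$ qubits to at most $b$ qubits, and let $z$ be uniform on $\mathcal X_0$.*

*(i) If $0<\theta\le1$ and $|\xi|\le\theta/130$, then $\mathbb E_z\|\Lambda(\rho_\xi(z))\|_1\le4^{b\theta}$.*

*(ii) Fix $\beta>0$ and $\zeta\in\mathbb C$. Uniformly over all $\Lambda$ with $b\le\beta n$, as $n\to\infty$,*
$$\mathbb E_z\|\Lambda(\rho_{\zeta/n}(z))\|_1\le e^{2\beta(|\zeta|-\mathrm{Re}\,\zeta)}+o(1).$$

The proof is in Appendix A.

To apply the theorem, suppose that each $\kappa_Q(\cdot,z)$ has a surrogate $g_z$ of range at most $W$ and error at most $\varepsilon$. Set $a_k=\mathbb E_z\mathbb E_{|s|=k}\,g_z(z\oplus s)$. Then $|a_k-\mathbf 1_{k=0}|\le\varepsilon$. By linearity, the polynomial
$$F(\xi)=\sum_k a_k\binom nk\xi^k(1-\xi)^{n-k}$$
satisfies
$$|F(\xi)|\le W\,\mathbb E_{r,z}\|\Lambda_r(\rho_\xi(z))\|_1. \tag{1}$$
Accuracy forces $F$ to fall quickly along the positive real axis. Theorem 3 limits how quickly it can do so.

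## 4 Conclusion

For rotation encodings, marginals on order $\sqrt n$ qubits already approximate the whole fidelity-kernel ball. What forces larger subsystems is the norm of the surrogate. General quantum preprocessing improves this trade-off by constant factors only, as long as $\ln W\lesssim b$. For fidelity rewards at linear output size, the factor is exactly two. Appendix D lists the limitations.

## Appendix A. Proof of Theorem 3

Throughout, $0<\theta\le1$, $p=1+\theta$, and $q=p/\theta$ is the conjugate exponent. Write $\langle A,C\rangle=\mathrm{Tr}A^\dagger C$ and $|A|=(A^\dagger A)^{1/2}$.

For a square matrix with singular value decomposition $A=\sum_i a_iu_iv_i^\dagger$ and for $t>0$, put $A^{\langle t\rangle}=\sum_i a_i^tu_iv_i^\dagger$. This operation commutes with unitary conjugation. Hence
$$d(A,C)=\|A^{\langle p/2\rangle}-C^{\langle p/2\rangle}\|_2$$
is a metric that is invariant under unitary conjugation.

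### A.1 Two Matrix Inequalities

**Lemma 1.** *For square matrices $A,C$ of the same size,*
$$\|A\|_p^p+\theta\|C\|_p^p-p\,\mathrm{Re}\langle C^{\langle\theta\rangle},A\rangle\ge\tfrac\theta2\,d(A,C)^2, \tag{2}$$
$$\big|\langle A^{\langle\theta\rangle}-C^{\langle\theta\rangle},A-C\rangle\big|\le4\,d(A,C)^2. \tag{3}$$

*Proof.* We reduce to scalars, in the manner of Nussbaum and Szkoła (2009). Write $C=\sum_jc_ju_j'v_j'^\dagger$, using full orthonormal bases for both matrices. The array
$$\pi_{ij}=\tfrac12\big(|u_j'^\dagger u_i|^2+|v_i^\dagger v_j'|^2\big)$$
is doubly stochastic. Moreover $(u_j'^\dagger u_i)(v_i^\dagger v_j')=\pi_{ij}w_{ij}$ with $|w_{ij}|\le1$, so
$$\langle C^{\langle t'\rangle},A^{\langle t\rangle}\rangle=\sum_{ij}\pi_{ij}w_{ij}a_i^tc_j^{t'}.$$

Put $\Delta^2=a^p+c^p-2(ac)^{p/2}\mathrm{Re}\,w$. It suffices to show, for $a,c\ge0$ and $|w|\le1$, that
$$a^p+\theta c^p-p\,ac^\theta\mathrm{Re}\,w\ge\tfrac\theta2\Delta^2,\qquad |a^p+c^p-ac^\theta w-a^\theta c\bar w|\le4\Delta^2 .$$

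The first inequality is affine in $\mathrm{Re}\,w$, so we check $w=\pm1$. At $w=1$ it follows from the weighted AM–GM inequality $(1-\theta)a^p+2\theta(ac)^{p/2}\ge p\,ac^\theta$. At $w=-1$ its right side is at most $\theta(a^p+c^p)$.

In the second inequality, the left side is convex in $w$ and the right side is affine, so we may take $|w|=1$. By symmetry and scaling, take $a=1\ge c$. The left side is then $|1-c^\theta w|\,|1-cw|$, and $\Delta=|1-c^{p/2}w|\ge1-c^{p/2}$. For $t\in\{\theta,1\}$ we have $|c^t-c^{p/2}|\le1-c^{p/2}$. Each factor is therefore at most $2\Delta$. ∎

### A.2 A One-Qubit Inequality

Let $M$ be any complex matrix on $\mathbb C^2\otimes\mathbb C^m$, with Pauli operators acting on the first factor. For $P\in\{X,Z\}$, let $P'$ be the other one, and define
$$\mathcal E_PM=\tfrac12(M+PMP),\qquad N_P=\mathcal E_P\big[(1-\xi)M+\xi P'MP'\big].$$
Let $\Gamma(\theta,\xi)$ be the least constant such that, for all $m$ and $M$,
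$$\|N_X\|_p^p+\|N_Z\|_p^p\le2\Gamma\,\|M\|_p^p .$$

**Lemma 2.** *If $|\xi|\le\theta/130$, then $\Gamma(\theta,\xi)\le1$.*

*Proof.* Put $N=N_Z$ and $N'=XNX$. Then $\mathcal E_ZM=N+\frac{\xi}{1-2\xi}(N-N')$. The matrix $N^{\langle\theta\rangle}$ commutes with $Z$, and conjugation by $X$ exchanges $N$ and $N'$. Hence
$$\langle N^{\langle\theta\rangle},M\rangle=\|N\|_p^p+\frac{\xi}{2(1-2\xi)}\langle N^{\langle\theta\rangle}-N'^{\langle\theta\rangle},N-N'\rangle .$$

Since $XN_XX=N_X$, the triangle inequality gives $d(N,N')\le2d(N_Z,N_X)$. Apply (2) and (3), using $p\le2$ and $|\xi|/|1-2\xi|\le\theta/128$:
$$\|M\|_p^p-\|N_Z\|_p^p\ge\tfrac\theta2d(M,N_Z)^2-\tfrac\theta8d(N_Z,N_X)^2 .$$
Add the same inequality with $X$ and $Z$ exchanged. The sum of the right sides is nonnegative, because $d(M,N_Z)^2+d(M,N_X)^2\ge\frac12d(N_Z,N_X)^2$. ∎

### A.3 The Sharp Constant

**Lemma 3.** *Fix $\zeta\in\mathbb C$ with $|\zeta|-\mathrm{Re}\,\zeta\le\ln2$. Then $\Gamma(\theta,\zeta\theta)\le1+o(\theta)$ as $\theta\to0$.*

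The idea is that any gain in the $Z$ basis is offset by a loss of norm under dephasing in the $X$ basis, and conversely.

*Proof.* All error terms below are uniform in $m$ and $M$. Normalize $\|M\|_p=1$. Then $\|N_P\|_p\le|1-\xi|+|\xi|=1+O(\theta)$. We may assume $\|N_X\|_p^p+\|N_Z\|_p^p\ge2$, so both norms equal $1+O(\theta)$.

Put $K_P=N_P^{\langle\theta\rangle}/\|N_P\|_p^\theta$. This matrix commutes with $P$ and has $\|K_P\|_q=1$. Define
$$\alpha_P=\langle K_P,M\rangle,\qquad\omega_P=\langle K_P,P'MP'\rangle .$$
Then $\|N_P\|_p=(1-\xi)\alpha_P+\xi\omega_P$, with $|\omega_P|\le1$ and $|\alpha_P|\le\|\mathcal E_PM\|_p\le1$. It follows that $\alpha_P=1+O(\theta)$ and
$$\|N_P\|_p^p\le\|\mathcal E_PM\|_p+\theta\,\mathrm{Re}[\zeta(\omega_P-1)]+O(\theta^2). \tag{4}$$

We will prove that
$$\|\mathcal E_X|M|\,\|_p\le1-\theta\,\mathrm{Re}[\zeta(\omega_Z-1)]+o(\theta). \tag{5}$$

We first check that (5) suffices. Replacing $(M,\zeta)$ by $(M^\dagger,\bar\zeta)$ conjugates $\omega_Z$, so the same bound holds for $|M^\dagger|$. The block matrix
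$$\begin{pmatrix}|M^\dagger|&M\\M^\dagger&|M|\end{pmatrix}$$
is positive semidefinite and stays so when $\mathcal E_X$ is applied to each block. Hölder's inequality then gives $\|\mathcal E_XM\|_p^2\le\|\mathcal E_X|M|\,\|_p\,\|\mathcal E_X|M^\dagger|\,\|_p$. Thus (5) holds with $M$ in place of $|M|$. It also holds with $X$ and $Z$ exchanged. Summing (4) over $P$ proves the lemma.

**Step 1: Replacing $K_P$ by contractions.** Write $M=U\varrho^{1/p}$, with $U$ unitary and $\varrho$ a state. Let $\tau$ be $I/(2m)$ plus the sum of the four conjugates of $\varrho+|K_X|^q+|K_Z|^q$ by $I,X,Y,Z$. Then $\tau$ is invertible, commutes with $X$ and $Z$, and has trace $13$. It dominates $\varrho$, $|K_X|^q$ and $|K_Z|^q$.

Since $t\mapsto t^{2/q}$ is operator monotone, $V_P=K_P\tau^{-1/q}$ is a contraction. It commutes with $P$. Also,
$$\begin{aligned}\|M\tau^{1/q}-U\varrho\|_1^2&\le\|\varrho^{1/2-1/q}\tau^{1/q}-\varrho^{1/2}\|_2^2\\&=\mathrm{Tr}\,\varrho^{1-2/q}\tau^{2/q}-2\,\mathrm{Tr}\,\varrho^{1-1/q}\tau^{1/q}+1\\&\le13^{2/q}-1=o(1).\end{aligned}$$
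The last line uses Hölder's inequality and $\tau^{1/q}\succeq\varrho^{1/q}$. Therefore
$$\langle V_P,U\varrho\rangle=1+o(1),\qquad\omega_Z=\langle V_Z,XU\varrho X\rangle+o(1).$$

The first relation gives
$$\|(V_X-U)\varrho\|_1^2\le\|(V_X-U)\varrho^{1/2}\|_2^2\le2-2\,\mathrm{Re}\langle V_X,U\varrho\rangle=o(1).$$
We may thus replace $U\varrho$ by $V_X\varrho$. Since $V_X$ commutes with $X$, the contraction $Q=V_Z^\dagger V_X$ satisfies
$$\mathrm{Tr}\,Q\varrho=1+o(1),\qquad\omega_Z=\mathrm{Tr}[QX\varrho X]+o(1).$$

**Step 2: Bounding the gain.** Let $T=I-\frac12(Q+Q^\dagger)\succeq0$. Choose $0<\delta=o(1)$ with $\mathrm{Tr}\,T\varrho\le\delta$. Let $\Pi$ be the spectral projector of $T$ for $[0,\sqrt\delta]$, and put $\Pi^\perp=I-\Pi$. Then $\mathrm{Tr}\,\Pi^\perp\varrho\le\sqrt\delta$.

Both $(I-Q)^\dagger(I-Q)$ and $(I-Q)(I-Q)^\dagger$ are at most $2T$. Hence $Q-I=\Pi^\perp(Q-I)\Pi^\perp+o(1)$ in operator norm. With $\nu=\mathrm{Tr}[\Pi^\perp X\varrho X]$, this gives
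$$\mathrm{Re}[\zeta(\omega_Z-1)]\le(|\zeta|-\mathrm{Re}\,\zeta)\,\nu+o(1)\le\nu\ln2+o(1). \tag{6}$$

**Step 3: Reducing to dimension two.** By Jordan's lemma, the space is an orthogonal sum of subspaces of dimension at most two, each invariant under $\Pi$ and $X$. Let $\mathcal P$ be the pinching onto these subspaces. Write $\mathcal P(\varrho)=\bigoplus_k\mu_k\varrho_k$, where the $\varrho_k$ are states and $\sum_k\mu_k=1$.

By duality, $\|\mathcal E_X\varrho^{1/p}\|_p$ is the maximum of $\mathrm{Tr}\,\varrho^{1/p}\sigma^{1/q}$ over states $\sigma$ commuting with $X$. This trace is jointly concave in $(\varrho,\sigma)$ (Lieb, 1973). The map $\mathcal P$ is an average of conjugations by unitaries that commute with $X$. Applying it to both arguments can therefore only increase the trace, and
$$\|\mathcal E_X|M|\,\|_p^p\le\sum_k\mu_k\|\mathcal E_X\varrho_k^{1/p}\|_p^p. \tag{7}$$

**Step 4: Bounding the loss.** Consider triples consisting of a state $\sigma$, a projector $\Pi$ and a Hermitian unitary $X$, in dimension at most two. They form a compact set. Let $\mathsf H$ denote von Neumann entropy in nats. The expansion $\sigma^{1/p}=\sigma-\theta\sigma\ln\sigma+O(\theta^2)$ is uniform on this set, and so is
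$$\|\mathcal E_X\sigma^{1/p}\|_p^p=1-\theta\,[\mathsf H(\mathcal E_X\sigma)-\mathsf H(\sigma)]+o(\theta).$$

If $\mathrm{Tr}\,\Pi^\perp\sigma=0$, we claim that
$$\mathsf H(\mathcal E_X\sigma)-\mathsf H(\sigma)\ge\ln2\cdot\mathrm{Tr}[\Pi^\perp X\sigma X].$$
For $\Pi=I$ this is concavity of entropy. Otherwise $\sigma=\Pi$ is pure. With $y=\mathrm{Tr}\,X\sigma$, the claim is then the standard binary entropy bound $h\big(\frac{1+y}2\big)\ge(1-y^2)\ln2$.

By compactness, for every $\epsilon>0$ there is a constant $C_\epsilon$ such that all triples satisfy
$$\mathsf H(\mathcal E_X\sigma)-\mathsf H(\sigma)\ge\ln2\cdot\mathrm{Tr}[\Pi^\perp X\sigma X]-\epsilon-C_\epsilon\mathrm{Tr}\,\Pi^\perp\sigma .$$
Apply this to each block in (7). The right side of (7) is at most
$$1-\theta\big(\nu\ln2-\epsilon-C_\epsilon\sqrt\delta\big)+o(\theta).$$
Since $\epsilon$ is arbitrary, $\|\mathcal E_X|M|\,\|_p\le1-\theta\nu\ln2+o(\theta)$. Together with (6), this proves (5). ∎

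### A.4 Tensorization

Let $D\le2^b$ be the output dimension of $\Lambda$, and let $J=\sum_{ij}|i\rangle\langle j|\otimes\Lambda(|i\rangle\langle j|)$. Then $J\succeq0$ and $\mathrm{Tr}J=2^n$. The average of the $D^2$ conjugates of $J$ by output Pauli operators is $I/D$, so $J\preceq DI$. Thus $2^{-n}\|J\|_p^p\le D^\theta$.

The matrix $\rho_\xi(z)$ equals its transpose, so
$$\Lambda(\rho_\xi(z))=\mathrm{Tr}_{\rm in}\big[J(\rho_\xi(z)\otimes I)\big].$$

Contract the first qubit of a matrix $M$ with the first factor of $\rho_\xi(z)$. The four possible results are the diagonal blocks of $N_Z$ in the $Z$ basis and of $N_X$ in the $X$ basis. The mean of their $p$-th power norms is therefore at most $\frac12\Gamma\|M\|_p^p$. Contracting the $n$ input qubits of $J$ one at a time gives
$$\mathbb E_z\|\Lambda(\rho_\xi(z))\|_p^p\le\Gamma^nD^\theta .$$
Since $\|\cdot\|_1\le D^{\theta/p}\|\cdot\|_p$, we obtain
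$$\mathbb E_z\|\Lambda(\rho_\xi(z))\|_1\le4^{b\theta}\,\Gamma(\theta,\xi)^{n/p}.$$

Part (i) follows from Lemma 2. For part (ii), fix $\vartheta>(|\zeta|-\mathrm{Re}\,\zeta)/\ln2$ and take $\theta=\vartheta/n$. Lemma 3, applied to $\zeta/\vartheta$, gives $\Gamma(\theta,\zeta/n)^n\le1+o(1)$. Also $4^{b\theta}\le e^{2\beta\vartheta\ln2}$. Letting $\vartheta$ decrease to its lower bound completes the proof. ∎

## Appendix B. Proof of Theorem 1

We use two known facts.

**(F1)** There is an absolute $C_0\ge1$ such that, for all $N\ge1$ and $\lambda\ge1$, some multilinear polynomial of degree at most $C_0\sqrt{N\lambda}$ is within $e^{-\lambda}$ of $u_1\cdots u_N$ on $\{0,1\}^N$ (Buhrman et al., 1999).

**(F2)** A polynomial of degree at most $d$ that is bounded by $2$ on $[0,1]$ is bounded by $2\cdot6^d$ on the unit disc. This is Bernstein's growth inequality.

### B.1 Upper Bounds

**Approximating the kernel.** Take integers $1\le d\le m\le n$, and suppose that $\lambda=dm/(4C_0^2n)\ge1$. Partition the qubits into $N\le4nd/m$ blocks of size at most $\lfloor m/d\rfloor$. By (F1), there is a polynomial $\sum_{|A|\le d}c_A\prod_{a\in A}u_a$ within $e^{-\lambda}$ of $\prod_au_a$ on $\{0,1\}^N$. Multilinearity extends this bound to $[0,1]^N$.

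We may take the polynomial to be symmetric. Then $w=\sum_A|c_A|$ is the sum of the absolute coefficients of its restriction to the diagonal. By (F2) and Cauchy's estimate, $w\le2(d+1)6^d\le24^d$.

Let $\Lambda$ keep the union of the blocks in $A$ with probability $|c_A|/w$. It keeps at most $m$ qubits. For $\mu\in\mathbb R^{\mathcal X}$ with $\|\mu\|_1\le1$, put $\rho_\mu=\sum_x\mu(x)\rho(x)$.

Substitute for $u_a$ the fidelity of $\rho(x)$ and $\rho(x')$ on block $a$, and sum against $\mu(x)\mu(x')$. This yields
$$\|\rho_\mu\|_2^2\le e^{-\lambda}+w\,\mathbb E_r\|\Lambda_r(\rho_\mu)\|_2^2. \tag{8}$$
Since $\|\Lambda_r(\rho_\mu)\|_2\le1$, it follows that
$$\|\rho_\mu\|_2\le e^{-\lambda/2}+we^{\lambda/2}\,\mathbb E_r\|\Lambda_r(\rho_\mu)\|_2 .$$

**Passing to the whole ball.** Let $f=\mathrm{Tr}[H\rho(\cdot)]$ with $\|H\|_2\le1$. By the minimax theorem,
$$\min_{\max_r\|G_r\|_2\le W}\|f-g\|_\infty=\max_{\|\mu\|_1\le1}\big\{\mathrm{Tr}\,H\rho_\mu-W\,\mathbb E_r\|\Lambda_r(\rho_\mu)\|_2\big\}\le e^{-\lambda/2},$$
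provided that $W\ge we^{\lambda/2}$. As $\lambda\le d$, it is enough that $W\ge e^{4d}$. The constraint on $G_r$ bounds all three costs by $W$.

**Choosing the parameters.** For part (i), take $d=m=b$. For part (ii) with $L\le b$, take $m=b$ and $d=\lfloor(L-1)/4\rfloor$.

For $L>b$, take $m=d=\lfloor(L-1)/6\rfloor$. After the partial trace, measure a uniformly random Pauli string $P$ on the retained qubits, and store the outcome in one qubit. A Hermitian input $A$ produces an output of squared Hilbert–Schmidt norm at least $\frac12(\mathrm{Tr}PA)^2$. The mean of this quantity is at least $2^{-d-1}\|A\|_2^2$. So (8) holds for the new projection with $2^{d+1}w$ in place of $w$, and $W\ge e^{6d}$ suffices.

If one of these choices gives $d=0$ or $\lambda<1$, the exponent in the theorem is bounded by a constant. The surrogate $g=0$ then suffices. ∎

### B.2 Lower Bounds

**Lemma 4.** *Let $0<R\le1$ and $1\le A\le nR/32$. If a polynomial $F$ satisfies $|F|\le e^A$ on $|\xi|\le R$, then*
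$$\max_{\xi\in[0,R]}|F(\xi)-(1-\xi)^n|>\exp\Big(-2-\frac{26A^2}{nR}\Big).$$

*Proof.* Put $\lambda=2+26A^2/(nR)$ and $a=\lambda/(nR)\le1/8$. Suppose that the maximum is at most $e^{-\lambda}$. Then $|F(0)|\ge1-e^{-2}$, and $|F|\le2e^{-\lambda}$ on $[aR,R]$.

In the disc of radius $R$ slit along $[aR,R]$, the harmonic measure of the circle seen from $0$ is
$$\tfrac4\pi\arctan\sqrt a\le\tfrac4\pi\sqrt a<\tfrac12 .$$
Subharmonicity of $\ln|F|$ gives
$$\ln(1-e^{-2})\le\tfrac4\pi\sqrt a\,A-\tfrac12(\lambda-\ln2).$$
Since $\lambda\ge2$, this implies $\lambda/4\le\frac4\pi\sqrt a\,A$. Equivalently, $\lambda\le256A^2/(\pi^2nR)$, which contradicts the definition of $\lambda$. ∎

Suppose that every fidelity reward is approximated to error $\varepsilon\le1$. The polynomial $F$ of Section 3.3 is then within $\varepsilon$ of $(1-\xi)^n$ on $[0,1]$.

**Part (i).** If the surrogates lie in $\mathcal H_b$, then $F$ has degree at most $b$. By (F2), Lemma 4 applies with $R=1$ and $A=3b$.

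**Part (ii), for range.** Take $\theta=L/(b+L)$ and $R=\theta/130$. By (1) and Theorem 3(i), $|F|\le W4^{b\theta}\le e^{3L}$ on $|\xi|\le R$. If $c$ is small, Lemma 4 applies with $A=3L$. For an absolute constant $C_1$, it gives
$$\varepsilon>\exp\big(-2-C_1L(b+L)/n\big). \tag{9}$$

**Part (ii), for the other costs.** It is enough to treat the root mean square. Replace by zero every eigenvalue of $G_r$ of modulus greater than $W'=e^{6L-1}$. This changes the surrogate by at most $W^2/W'=e^{-4L-1}$. Applying (9) with $W'$ gives
$$\varepsilon+e^{-4L-1}>\exp\big(-2-36C_1L(b+L)/n\big).$$
For small $c$, the right side is at least $e^{-3L}$. Hence $\varepsilon$ is at least half of the right side. ∎

## Appendix C. Proof of Theorem 2

For $t>0$, let $D_t=\{w\in\mathbb C:|w-(1-t)|\le t\}$. These discs are nested and tangent at $w=1$. The map $w\mapsto1/(1-w)$ sends $\partial D_t$ to the vertical line with real part $1/(2t)$.

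### C.1 Lower Bounds

Set $\eta=2\beta$ for general projections and $\eta=\beta$ for partial traces. Any admissible range is at least $1-\varepsilon$, which settles the case $\eta\ge1/2$. Assume now that $\eta<1/2$ and $\varepsilon\le1/2$.

Suppose that range $W$ and error $\varepsilon$ are attainable for infinitely many $n$. Pass to a subsequence along which every coefficient $a_k$ of Section 3.3 converges, and keep the name $a_k$ for its limit. By dominated convergence,
$$F(\zeta/n)\to e^{-\zeta}\mathcal A(\zeta),\qquad\text{where }\ \mathcal A(\zeta)=\sum_k a_k\zeta^k/k!.$$
Combine (1) with Theorem 3(ii), or with the formula for marginals in Section 3.3. For every $\zeta\in\mathbb C$, this gives
$$|\mathcal A(\zeta)|\le W\exp\big((1-\eta)\mathrm{Re}\,\zeta+\eta|\zeta|\big).$$

For large $|w|$, the Borel transform $B(w)=\sum_ka_kw^{-k-1}$ equals $\int e^{-w\zeta}\mathcal A(\zeta)\,d\zeta$ along a suitable ray from $0$. Rotating the ray continues $B$ analytically to $\mathbb C\setminus D_\eta$. Choosing the ray on which $(w-1+\eta)\zeta>0$ gives
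$$|B(w)|\le W/\mathrm{dist}(w,D_\eta).$$
For $|w|>1$, the bounds $|a_k-\mathbf 1_{k=0}|\le\varepsilon$ give
$$|1-wB(w)|\le\varepsilon|w|/\mathrm{dist}(w,D_1).$$

Fix $\eta<t_1<1/2$ and $t_0>1$. Consider $\psi(w)=(1-w)^2(1-wB(w))$ on the crescent between $\partial D_{t_1}$ and $\partial D_{t_0}$, which contains $0$. For $w\in\partial D_t$ and $t'<t$,
$$|w-(1-t')|^2-t'^2=(1-t'/t)\,|1-w|^2 .$$
So the factor $(1-w)^2$ cancels the distances in the two bounds above. We obtain $|\psi|\le C'W$ throughout the crescent and $|\psi|\le C'\varepsilon$ on $\partial D_{t_0}\setminus\{1\}$. Here $C'$ depends only on $\eta,t_0,t_1$.

Apply the three-lines theorem in the variable $1/(1-w)$. Since $\psi(0)=1$,
$$1\le(C'\varepsilon)^{\frac1{2t_1}-1}\,(C'W)^{1-\frac1{2t_0}} .$$
Take logarithms and let $\varepsilon\to0$. Then let $t_1\downarrow\eta$ and $t_0\downarrow1$. The exponent is at least $1/\eta-2$. ∎

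### C.2 Upper Bounds

**Step 1: A scalar estimator.** Fix $0<t<\eta<1/2$. Choose $\varsigma<1$ so that $\varsigma D_t$ lies in the interior of $D_\eta$. Then $u(w)=(\varsigma w-1+\eta)/\eta$ satisfies $\max_{D_t}|u|<1$.

Let $\Phi(w)=\varepsilon^{-2w/(1-w)}$. Its modulus is $\varepsilon$ on $\partial D_1$ and $\varepsilon^{2-1/t}$ on $\partial D_t$, and it is bounded between these circles. Define
$$\gamma_j=-\frac1{2\pi i}\oint_{\partial D_t}u(w)^j\,\Phi(w)\,\frac{dw}w .$$
These numbers are real by conjugation symmetry. They satisfy $\sum_j|\gamma_j|\le C'\varepsilon^{2-1/t}$, with $C'$ independent of $\varepsilon$.

We have $\mathbb E\,u(w)^{\mathrm{Bin}(k,\eta)}=(\varsigma w)^k$. The residue theorem on the crescent between $\partial D_t$ and $\partial D_1$ therefore gives
$$\mathbb E\,\gamma_{\mathrm{Bin}(k,\eta)}=\mathbf 1_{k=0}-\frac1{2\pi i}\oint_{\partial D_1}(\varsigma w)^k\,\Phi(w)\,\frac{dw}w .$$
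The point $w=1$ contributes nothing, because the integrand is bounded near it. The last term has modulus at most $\varepsilon$.

Choose $j_0$, independent of $n$, with $\sum_{j>j_0}|\gamma_j|\le\varepsilon$, and set those coefficients to zero. Then
$$\big|\mathbb E\,\gamma_{\mathrm{Bin}(k,\eta)}-\mathbf 1_{k=0}\big|\le2\varepsilon\qquad\text{for all }k\ge0. \tag{10}$$

**Step 2: Partial traces.** Keep each qubit independently with probability $\eta$, and call the retained set $s$. Given a target $z$, let $\Pi_j$ project onto the subspace in which exactly $j$ of the qubits $i\in s$ are orthogonal to $\rho_i(z)$. Use the observable $\sum_{j\le j_0}\gamma_j\Pi_j$.

To compute its mean, measure all $n$ qubits of $\rho(x)$ in the bases determined by $z$, and let $k$ count the orthogonal outcomes. Then $\Pr(k=0)=\kappa_Q(x,z)$. Given $k$, the number of these outcomes in $s$ is $\mathrm{Bin}(k,\eta)$. By (10), the error is at most $2\varepsilon$.

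Fix $\eta_1>\eta$. When $|s|>\eta_1n$, keep nothing and output zero. This adds $o(1)$ to the error as $n\to\infty$. Take $\eta_1<\beta$ and let $t\uparrow\min(\beta,1/2)$. This proves the upper bound on $W_n^{\rm tr}$.

**Step 3: Halving the output.** Now take $\eta_1<2\beta$ and $b=\lfloor\beta n\rfloor$. If $b<|s|\le\eta_1n$, apply a Haar-random unitary $U$ to the qubits in $s$ and keep $b$ of them. Following Harrow et al. (2010), replace $\Pi_j$ by the support projector $\widehat\Pi_j$ of the marginal of $U\Pi_jU^\dagger$ on those $b$ qubits. For $j\le j_0$, its rank is at most $n^{j_0}2^{|s|-b}$.

The operator $O_j=\mathbb E_U\,U^\dagger(\widehat\Pi_j\otimes I)U$ satisfies $\Pi_j\preceq O_j\preceq I$. By invariance of Haar measure, it commutes with every unitary that commutes with $\Pi_j$. Hence $O_j=\Pi_j+\epsilon_j(I-\Pi_j)$ for some $\epsilon_j\in[0,1]$. Taking traces gives
$$\epsilon_j\le2^{-|s|}\,\mathrm{Tr}\,O_j\le n^{j_0}2^{|s|-2b}=o(1).$$

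The observable $\sum_j\gamma_j\widehat\Pi_j$ therefore has error at most $2\varepsilon+o(1)$ and range at most $C'\varepsilon^{2-1/t}$. Letting $t\uparrow\min(2\beta,1/2)$ proves the upper bound on $W_n$. ∎

## Appendix D. Limitations and Future Directions

- **Linear surrogates.** The results concern kernels that are linear in a single projected state. They do not cover nonlinear projected kernels or joint processing of several copies.
- **The exact exponent for the whole ball.** The lower bounds of Theorem 2 also apply to $\mathcal B$, but the matching upper bounds are proved only for fidelity rewards. For $\mathcal B$, Theorem 1 gives the exponent up to constants.
- **Approximation versus regret.** The ball $\mathcal B$ contains a $2^n$-armed bandit, so small misspecification does not by itself give small worst-case regret. Our results determine the error and norm that enter a misspecified regret bound.
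- **Other encodings.** The converse for general channels uses two complementary bases on each qubit. We do not know the exact constant when each qubit takes only two non-orthogonal states.
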